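# Tight Bounds on the Expansion Overhead of Multi-Goal Path Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

For least-cost paths, some search algorithms come within a constant factor of the fewest expansions that any exact algorithm needs on the given instance. We determine the corresponding factor, which we call the overhead, for Multi-Goal Path Finding (MGPF) with $k$ terminals. We assume undirected graphs, positive costs and strictly consistent heuristics, and we count distinct expanded nodes.

With the zero heuristic, the best overhead of a $(1+\varepsilon)$-approximation is $\Theta(\min\{k,\sqrt k+1/\varepsilon\})$. The same bound holds with heuristics if the exact competitor must prove optimality from the smallest $g$- and $f$-values of each terminal's open set. With heuristics and an unrestricted exact competitor, the best overhead is $\Theta(k)$ for every $\varepsilon\ge0$. These upper bounds use time exponential in $k$. Unless NP = RP, no polynomial-time algorithm has overhead $O(k^{1-\delta})$ for any fixed $\delta>0$. For every fixed ratio below 2, the $\sqrt k$, $k$ and polynomial-time lower bounds hold on instances where the 2-approximation S\*-unmerged expands only terminals.

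## Introduction

An instance of Multi-Goal Path Finding (MGPF) consists of a graph $G=(V,E)$ with edge costs and a set $T$ of $k$ terminals: an origin $s$, a destination $d$ and the goals. A *route* is a walk from $s$ to $d$ that visits every terminal, and the aim is to find a cheap route. When $G$ is large and is accessed by expanding nodes, the number of expansions is a basic measure of effort.

For $k=2$ this measure is well understood. Apart from ties, A\* is optimally efficient among uni-directional algorithms (Dechter and Pearl 1985). Eckerle et al. (2017) identified pairs of nodes of which every exact bi-directional algorithm must expand one. The algorithm NBS covers these pairs with at most twice the minimum number of expansions (Chen et al. 2017). Without heuristics, bi-directional Dijkstra is instance-optimal on weighted multigraphs (Haeupler et al. 2025; see also Bertram et al. 2026 and Požar 2026).

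Heuristic search has also been developed for one-to-many paths (Stern, Goldenberg, and Felner 2017) and for meeting points (Atzmon et al. 2020). For MGPF, the S\* framework of Chour, Rathinam, and Ravi (2021) uses heuristic search to build the terminal spanning tree of Kou, Markowsky, and Berman (1981). It guarantees a 2-approximation, and its savings in expansions are shown experimentally. This leaves two questions. Does MGPF have an optimally efficient algorithm, as the least-cost path problem does? And how much more search is needed to improve on the factor 2?

This article answers both questions in the black-box model. We use two benchmarks. The first, $N^*$, is the fewest expansions that any exact algorithm makes on the given instance. The second, $N^Q$, is the fewest expansions that prove optimality using only the *gmin* and *fmin* bounds of each terminal, the two kinds of bound with which S\*-BS and S\*-HS confirm paths. The benchmarks coincide on *blind* instances, where the heuristic is zero. The *overhead* of an algorithm is the worst ratio of its expansions to the benchmark.

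| Instances | Benchmark | Best overhead for ratio $1+\varepsilon$, $\varepsilon\ge0$ | Theorems |
|---|---|---|---|
| Blind | $N^*$ | $\Theta(\min\{k,\sqrt k+1/\varepsilon\})$ | 1, 3 |
| Strictly consistent heuristics | $N^Q$ | $\Theta(\min\{k,\sqrt k+1/\varepsilon\})$ | 1, 3 |
| Strictly consistent heuristics | $N^*$ | $\Theta(k)$ | 2, 4 |

*Table 1: Results for undirected graphs with positive costs. The upper bounds are deterministic and use time exponential in $k$. The lower bounds allow randomization, error probability $1/3$ and unlimited computation.*

Our main algorithm is Sweep–Probe–Certify (SPC). Searching evenly from all terminals can waste a factor of $k$, because the necessary work may be concentrated at one terminal. However, $O(\sqrt k\,N^Q)$ evenly spread expansions leave only about $\sqrt k$ terminals with necessary work undone. It is then enough to investigate routes with $O(\sqrt k)$ unexplored connections. In this way SPC *finds* an optimal route with overhead $O(\sqrt k)$, although *proving* a route optimal requires overhead $\Omega(k)$.

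We also show that polynomial time does not suffice for this saving. Unless NP = RP, no polynomial-time algorithm has overhead $O(k^{1-\delta})$, even on blind instances (Theorem 5). For every fixed ratio below 2, the $\sqrt k$, $k$ and polynomial-time lower bounds persist on instances where S\*-unmerged expands only terminals (Theorem 6).

Several ingredients come from earlier work. Charging expansions to sets that every correct algorithm must touch is the method of NBS. It is also the witness-set method for optimization under uncertainty (Bruce et al. 2005; Erlebach et al. 2008). Lazy evaluation of a multi-goal solution appears in Saha et al. (2006). Our lower bounds use the classical gap between certificates and queries for an OR of ANDs (Buhrman and de Wolf 2002). They also use the forced paths of TSP hardness proofs (Papadimitriou and Vempala 2006) and a decoding argument of Sivakumar (1999). The lower bounds are worst-case statements over general graphs, and we make no claim about grid maps.

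## Background and Preliminaries

The graph $G$ is finite, connected and undirected, every edge has cost $c(u,v)>0$, and $s\ne d$. Let $c^*(u,v)$ be the least cost of a path from $u$ to $v$, and let $C^*$ be the least cost of a route.

Each terminal $t$ has a heuristic $\bar h_t\ge0$ with $\bar h_t(t)=0$. We assume that it is *strictly consistent*:
$$|\bar h_t(u)-\bar h_t(v)|<c(u,v)\quad\text{for every edge }uv.$$
This holds for the zero heuristic, and for any consistent heuristic scaled by a weight $w<1$. Strictness lets us count all expansions, with no exception for ties. We write $h(u,S)=\min_{t\in S}\bar h_t(u)$.

**Search model.** Initially only the terminals are *generated*. An algorithm may expand any generated node. This reveals the node's incident edges with their costs and generates its neighbors. Heuristic values of generated nodes are known, and a returned route must use revealed edges. Revealed information can be stored, so each expanded node is counted once. For a set $X$ of expanded nodes, $c_X(u,v)$ is the least cost of a revealed path from $u$ to $v$, or $\infty$ if there is none.

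**Certificates.** Two instances *agree on* $Y$ if they have the same $s$, $d$ and $T$, and expanding $Y$ reveals the same information in both. A set $Y$ that can be expanded in some order is a *certificate* if it reveals a route that is optimal in every instance agreeing on $Y$. Let $N^*$ be the smallest size of a certificate.

An algorithm that always returns an optimal route must expand a certificate. Conversely, an exact algorithm can try a particular certificate first and fall back on exhaustive search. Thus $N^*$ is exactly the fewest expansions of any exact algorithm on the instance.

**Plans.** For terminals $t,a,b$, define
$$gmin_X(t)=\min_{u\notin X}c^*(t,u),\qquad fmin_X(t)=\min_{u\notin X}\big(c^*(t,u)+h(u,T\setminus\{t\})\big),$$
$$lb_X(a,b)=\max\{fmin_X(a),\ fmin_X(b),\ gmin_X(a)+gmin_X(b)\}.$$
Neither minimized quantity decreases along a least-cost path from $t$. Each minimum is therefore attained at the first unexpanded node of such a path, and can be computed from the revealed information. If $X=V$, the minima are $\infty$.

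A *plan* is an ordering of $T$ from $s$ to $d$ in which each consecutive pair, or *leg*, is marked as *solid* or as a *jump*. Its *$X$-value* is the sum of $c_X$ over its solid legs and $lb_X$ over its jumps. Let $L_X$ be the least $X$-value of a plan. Let $U_X$ be the least $X$-value of a plan without jumps, which is the cost of the best revealed route.

An expandable set $Y$ is a *queue certificate* if $L_Y\ge C^*$. Let $N^Q$ be the smallest size of a queue certificate. We rely on two properties.

- **(B)** If $c_X(a,b)>c^*(a,b)$, then $lb_X(a,b)<c^*(a,b)$. Consequently $L_X\le C^*\le U_X$, and $L_X<C^*$ whenever $U_X>C^*$.
- **(C)** $N^*\le N^Q$, with equality on blind instances.

For (B), a least-cost path from $a$ to $b$ must contain an edge $uv$, in this order, with $u,v\notin X$. Then $gmin_X(a)+gmin_X(b)\le c^*(a,b)-c(u,v)$. Strict consistency gives $fmin_X(a)\le c^*(a,u)+\bar h_b(u)<c^*(a,b)$, and the same argument applies to $b$. For the consequences, take an optimal ordering and mark as jumps the legs with $c_X>c^*$.

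For (C), a queue certificate $Y$ has $U_Y=C^*$ by (B). The value $L_Y$ is the same in every instance agreeing on $Y$, and it bounds that instance's optimum from below. So $Y$ is a certificate.

Conversely, suppose the instance is blind and some plan has $Y$-value below $C^*$. For each of its jumps $(a,b)$, take the unexpanded nodes nearest to $a$ and to $b$. If they differ, join them by an edge of tiny cost, replacing any existing edge. The new instance agrees on $Y$ and has a route cheaper than $C^*$, so $Y$ is not a certificate.

The *overhead* of an algorithm is the supremum, over instances with at most $k$ terminals, of its expected number of expansions divided by the benchmark.

## Sweep–Probe–Certify

To *grow* a terminal $t$ is to expand a generated node attaining $gmin_X(t)$ and a generated node attaining $fmin_X(t)$. This takes at most two expansions, and does nothing if $X=V$. SPC (Algorithm 1) alternates three rules for choosing the terminals to grow. It does not need to know $N^Q$.

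> **Algorithm 1: SPC**
>
> **Input:** the terminals and $\varepsilon\ge0$.
>
> **Initialization:** $X:=\emptyset$, $q:=\lceil\sqrt k\rceil$, and every terminal has credit 0.
>
> **Main loop** (each iteration is a *round*):
>
> 1. *Sweep.* Grow the next $q$ terminals in a fixed cyclic order.
> 2. *Probe.* Among plans with at most $2q$ jumps, choose one of least $X$-value. Grow every terminal that is an end of one of its jumps.
> 3. Call *Certify* $q$ times.

> **Algorithm 2: Certify**
>
> 1. If $U_X\le(1+\varepsilon)L_X$, stop SPC and output the best revealed route. If $U_X=\infty$, end this call.
> 2. Take a plan of value $L_X$. Its jumps cut it into *blocks* $B_0,\dots,B_p$, with $s\in B_0$, $d\in B_p$ and $p\ge1$. The blocks $B_1,\dots,B_{p-1}$ are *inner*.
> 3. From the legs of a jump-free plan of value $U_X$, choose a spanning tree on the blocks, rooted at $B_0$.
> 4. For each inner block $B_i$, let $\pi_i$ be the value of the tree leg to its parent. Let $\ell_i$ be the total value of its solid legs and of the jump entering it. Set $\omega_i:=(\ell_i+\pi_i)/(2U_X)$.
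> 5. Give credit 1 to the last terminal of $B_0$ and to the first terminal of $B_p$. Give credit $\omega_i$ to each end terminal of each inner block $B_i$ (once, if the ends coincide).
> 6. One at a time, grow each terminal with credit at least 1, and subtract 1 from its credit.

Since $\sum\ell_i\le L_X\le U_X$ and $\sum\pi_i\le U_X$, we have $\sum\omega_i\le1$. A call to Certify therefore gives out at most 4 units of credit, and at most 1 to any terminal. The first $R$ rounds contain at most $(q+4q+4q)R$ growth steps, and so at most $18qR$ expansions.

The plans can be computed by the dynamic program of Held and Karp (1962) with a counter for jumps. Each computation takes $2^k$ times a polynomial in the size of the revealed graph.

### Correctness and Efficiency of SPC

By (B), the returned route costs at most $(1+\varepsilon)C^*$. To count expansions, fix a queue certificate $Y$ of size $N=N^Q$. The *reference value* of a plan is the sum of $c^*$ over its solid legs and $lb_Y$ over its jumps.

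**Step 1: every plan has reference value at least $C^*$.** Re-mark as a jump each solid leg with $c_Y>c^*$. By (B), the resulting $Y$-value is at most the original reference value. It is also at least $L_Y\ge C^*$.

Applying this to an optimal ordering with a single jump gives
$$lb_Y(a,b)\ge c^*(a,b)\quad\text{for every leg }(a,b)\text{ of an optimal ordering.}\tag{1}$$
If $a,b\notin Y$, both $gmin_Y$ values are 0, and both $fmin_Y$ values are below $c^*(a,b)$ by strict consistency. So $Y$ contains an end of every such leg. Hence $N\ge\lfloor k/2\rfloor\ge k/3$.

**Step 2: few terminals remain deficient.** Call $t$ *deficient* if $gmin_X(t)<gmin_Y(t)$ or $fmin_X(t)<fmin_Y(t)$. The node attaining the smaller minimum then lies in $Y\setminus X$. Thus growing a deficient terminal expands a new node of $Y$, and this happens at most $N$ times. A terminal that is not deficient never becomes deficient.

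Since $k\le q^2$, the sweeps of the first $N+q+1$ rounds grow every terminal more than $N/q$ times. From then on, fewer than $q$ terminals are deficient.

**Step 3: an optimal route is revealed within $2N+q+1$ rounds.** Consider a Probe step after round $N+q+1$ at which $U_X>C^*$. In an optimal ordering, mark as jumps the legs with $c_X>c^*$. By (B), this plan has $X$-value below $C^*$. By (B) and (1), each jump satisfies $lb_X<c^*\le lb_Y$, so it has a deficient end. Every terminal lies on at most two legs, so there are at most $2q$ jumps.

The plan chosen by Probe therefore also has $X$-value below $C^*$. If no end of its jumps were deficient, its reference value would be at most its $X$-value, contrary to Step 1. So some end $t$ is deficient when the plan is chosen. During the Probe step, $t$ is either grown while deficient or ceases to be deficient. In both cases a new node of $Y$ is expanded. There are thus at most $N$ such Probe steps.

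**Step 4: Certify gives enough credit to deficient terminals.** Consider a call with $U_X=C^*$ that does not stop. We show that deficient terminals receive credit at least
$$\frac{\varepsilon}{6(1+\varepsilon)}.\tag{2}$$
This is immediate if the last terminal of $B_0$ or the first terminal of $B_p$ is deficient. Assume that neither is, and let $D$ index the inner blocks with a deficient end. We build a new plan by removing these blocks and reinserting their terminals.

First delete the blocks in $D$, and join consecutive remaining blocks by jumps. The definition of $lb_X$ gives
$$lb_X(a,b)\le lb_X(a,a')+lb_X(b',b)\quad\text{for all terminals }a',b'.$$
The deletion therefore does not increase the $X$-value. No end of a remaining jump is deficient, so the shortened sequence has reference value at most $L_X$.

The solid legs and parent legs of the deleted blocks form a forest of $c^*$-cost at most $\sum_{i\in D}(\ell_i+\pi_i)$. Each tree in this forest contains exactly one remaining terminal $t$. Insert the tree's other terminals directly after $t$ in depth-first order, joined by solid legs. If $t=d$, insert them before $d$ in reverse order.

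Let $a$ be the last terminal in the depth-first order. The insertion replaces a leg $(t,b)$ by a leg $(a,b)$, to which we give the same mark. The new solid legs from $t$ to $a$, together with $c^*(a,t)$, cost at most twice the tree. If $(t,b)$ is solid, the triangle inequality shows that this also bounds the increase in reference value.

Suppose that $(t,b)$ is a jump. The node outside $Y$ nearest to $t$ shows that
$$gmin_Y(a)\le c^*(a,t)+gmin_Y(t),\qquad fmin_Y(a)\le c^*(a,t)+2\,gmin_Y(t),$$
where the second bound uses $\bar h_t(u)\le c^*(u,t)$. Hence
$$lb_Y(a,b)\le lb_Y(t,b)+c^*(a,t)+gmin_Y(t).$$
The increase is then at most twice the tree plus $gmin_Y(t)$. Choose a deleted block $B_i$ whose parent leg ends at $t$, and let $t_i$ be its first terminal. As an end of a jump, $t$ is not deficient, so
$$gmin_Y(t)\le gmin_X(t)\le c^*(t,t_i)+gmin_X(t_i)\le\pi_i+\ell_i .$$
Different trees choose different blocks. Applying Step 1 to the completed plan gives
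$$U_X=C^*\le L_X+3\sum_{i\in D}(\ell_i+\pi_i)=L_X+6U_X\sum_{i\in D}\omega_i .$$
Since $L_X<U_X/(1+\varepsilon)$, this proves (2).

**Step 5: termination.** For a terminal $t$, consider the last call to Certify at whose start $t$ is deficient. All earlier growth steps of $t$ took place while it was deficient. Its unspent credit is below 1, and this call adds at most 1. The total credit ever given to deficient terminals is therefore at most $N+2k\le7N$.

For $\varepsilon>0$, it follows from (2) that at most $42(1+1/\varepsilon)N$ calls fail to stop once $U_X=C^*$. Each round makes $q$ calls, and $q\le k\le3N$. Together with Step 3, SPC stops within $O(N+N/(\varepsilon q))$ rounds.

For any $\varepsilon\ge0$, no terminal is deficient after $\lceil(N+1)k/q\rceil$ rounds. Then $L_X\ge C^*$ by Step 1, so $U_X=L_X$ by (B), and the next call stops. Multiplying these round counts by $18q$ gives the following theorem.

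**Theorem 1.** *On every instance with strictly consistent heuristics and for every $\varepsilon\ge0$, SPC returns a route of cost at most $(1+\varepsilon)C^*$ after $O(\min\{k,\sqrt k+1/\varepsilon\}\,N^Q)$ expansions. Unless it stops sooner, it has revealed an optimal route after $O(\sqrt k\,N^Q)$ expansions. On blind instances, both bounds hold with $N^*$ in place of $N^Q$.*

## Lazy-Exact

An unrestricted competitor can extract more from the heuristics than $fmin$. Following the idea of using heuristic differences (Kaindl and Kainz 1997), let
$$H(u,v)=\max_{t\in T}|\bar h_t(u)-\bar h_t(v)|.$$
Strict consistency gives $H(u,v)<c^*(u,v)$ for $u\neq v$.

Lazy-Exact is a direct extension of the pair rule of NBS. It values a jump $(a,b)$ at the minimum of
$$c_X(a,u)+H(u,v)+c_X(v,b)$$
over generated, unexpanded nodes $u$ and $v$. In each iteration it computes a plan of least value $L$. If $L=U_X$, it returns the best revealed route. Otherwise it expands the minimizing nodes $u$ and $v$ of every jump in the plan.

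### Correctness and Efficiency of Lazy-Exact

Property (B) holds for the new jump values. Indeed, if $c_X(a,b)>c^*(a,b)$, take the first and last unexpanded nodes of a least-cost path from $a$ to $b$. They are distinct and generated, and they give a value below $c^*(a,b)$. Hence the returned route is optimal, and $L<C^*$ in every iteration that does not stop.

Let $Y$ be a smallest certificate, and suppose that such an iteration expands no node of $Y$. For each jump with $u\ne v$, insert an edge $uv$ of cost slightly above $H(u,v)$, replacing any existing edge. The new instance is strictly consistent, agrees on $Y$ and has a route cheaper than $C^*$. This is a contradiction. So each iteration that does not stop expands at most $2(k-1)$ nodes, one of which is a new node of $Y$.

**Theorem 2.** *On every instance with strictly consistent heuristics, Lazy-Exact returns an optimal route after at most $2(k-1)N^*$ expansions.*

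## Lower Bounds

In this section, algorithms may be randomized and need to succeed only with probability $2/3$ on each instance.

### Frames, Switches and Channels

**Frames.** Take a set $P$ of nodes called *tips*. Partition it into a *main group* and some *islands*, all of even size. Each group has a center, joined to each of its tips by a *spoke*, which is a path of six unit edges. The center of the main group is $s$. Unit edges join $s$ to every island center and to a leaf $d$. The nodes of this tree are the terminals.

All other edges at terminals are incident to tips. Each is either a *link* between two tips, of cost at least 4, or an edge from a tip to a non-terminal, of cost at least 2. Links cost 4 unless stated otherwise.

Most constructions have a special tip $z$ in the main group, and we use two versions of it. In the *attached* version, the spoke of $z$ has $Q\ge6$ edges. In the *detached* version, this spoke and the leaf $d$ are removed, and $z$ itself is the destination.

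Let $\Lambda$ be $2|P|$ plus the total cost of the spokes and of the edge $sd$, if present. Cutting a route at the terminals splits it into tree edges and *excursions*, which run from a tip to a tip and cost at least 4.

- **(F)** In a route of cost below $\Lambda+2$, the excursions form a perfect pairing of the tips, and no island is paired entirely within itself. The route costs $\Lambda+\sum_e(c(e)-4)$, where the sum is over its excursions. Conversely, a perfect pairing by excursions gives a route of this cost if every island has a tip paired with the main group.

To prove (F), charge 2 to each end of each excursion. All edges of a spoke with $m\ge6$ edges are traversed with the same parity.

If the parity is even, at most one edge is unused, because the terminals between two unused edges could not be reached. The spoke then costs at least $2m-2\ge m+4$. If the parity is odd, the tip is an end of an odd number of excursions, counted with multiplicity. The spoke and the tip's charge then total at least $m+2$. They total at least $m+4$ unless each edge is used once and the tip has exactly one excursion end. A detached $z$ also has an odd number of excursion ends, and the edge $sd$, if present, is used an odd number of times.

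A route of cost below $\Lambda+2$ must take the cheapest option everywhere. Each island has an even number of spokes, so the edge from its center to $s$ is used an even number of times, and hence not at all. An island paired within itself would then be disconnected from $s$. The converse follows from Euler's theorem.

This proof uses only the edges at terminals. So (F) also holds in every instance that agrees with a frame on a set containing $T$.

**Switches and clauses.** A *switch* is a path of links on tips $v_1,\dots,v_{4m+2}$, whose interior tips have no other edges outside the tree. A pairing as in (F) puts the switch in one of two states:

- It is *off* if $v_1v_2,v_3v_4,\dots$ are paired.
- It is *on* if $v_2v_3,v_4v_5,\dots$ are paired. Its two *ends*, $v_1$ and $v_{4m+2}$, must then be paired by other excursions.

Any CNF formula can be imposed on the states. A variable with $m$ occurrences receives a switch with $4m+2$ tips. Occurrence $i\in\{0,\dots,m-1\}$ is assigned the tips $v_{4i+3},v_{4i+4}$ if it is positive, and $v_{4i+2},v_{4i+3}$ if it is negative. The tips assigned to a clause form an island, and all other tips belong to the main group.

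The two tips of a false literal are paired with each other, and those of a true literal are paired with the main group. Both island conditions in (F) thus say that the formula is satisfied. The number of tips is linear in the length of the formula.

**Channels.** A *channel* of length $m$ and price $p\ge4$ between two tips consists of two paths, each with $m$ non-terminals. One path hangs from each tip by an edge of cost $p/2$. The channel is *open* if the last nodes of the two paths are adjacent, and *blocked* otherwise. Prices are 4 unless stated otherwise. The edges between non-terminals have tiny costs, which total at most $\eta\le1/2$ over all channels.

An algorithm *tests* a channel when it first expands one of the two last nodes. This requires $m$ expansions inside the channel. Until then, the algorithm cannot distinguish the two states of the channel or return a route that crosses it.

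### Hiding One Row

Suppose that the channels are divided into $j\ge3$ *rows*. Each row has at least $j$ *ordinary* channels of length $M$, and one *key* channel of length $jM$ that is incident to $z$. The keys are the only connections of $z$ outside the tree.

In each row, block the key and one uniformly random ordinary channel, independently of the other rows, and leave the rest open. Call this graph $I_0$. Then choose a uniformly random *good* row and open all of its channels. Call the resulting instance $I$.

- **(R)** If an algorithm tests the open key with probability at least $2/3$ on every possible $I$, then on some $I$ it makes at least $j^2M/60$ expansions in expectation.

To prove (R), fix the random bits and run the algorithm on $I_0$ for at most $B=j^2M/30$ expansions. Call a row *touched* if one of its blocked channels is tested. At most $B/(jM)$ keys are tested. At most $2B/(jM)$ rows receive $j/2$ or more ordinary tests.

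There are at most $B/M$ ordinary tests in total. Each one made in a row with fewer than $j/2$ earlier ordinary tests finds the blocked channel with conditional probability at most $2/j$. The expected number of touched rows is therefore at most $5B/(jM)=j/6$.

The good row is independent of this run, so it is touched with probability at most $1/6$. If it is untouched, the run on $I$ is identical over these expansions and does not test the open key. Thus the algorithm makes more than $B$ expansions on $I$ with probability at least $2/3-1/6=1/2$. This proves (R).

In the detached version, every route crosses the open key. So (R) applies to any algorithm that returns a route, whatever its cost.

### Blind Instances

**The $\sqrt k$ bound.** Use the detached version. For each row $i\in\{1,\dots,j\}$, create switches $x_{i,0},\dots,x_{i,j}$ and impose the implications
$$x_{i,0}\Rightarrow x_{i,1}\Rightarrow\dots\Rightarrow x_{i,j}\Rightarrow x_{i,0}.$$
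Link a further *selector* tip to the first end of every $x_{i,0}$. The key of row $i$ joins $z$ to the second end of $x_{i,0}$. For $r\ge1$, an ordinary channel joins the two ends of $x_{i,r}$. There are $k=O(j^2)$ terminals. Take any $M\ge k$.

Switching on exactly the good row gives a route $W$ of cost at most $\Lambda+\eta$. Let $Y$ consist of the terminals, the nodes of all channels in the good row, and the nodes of the blocked ordinary channel in every other row. Then $|Y|\le k+6jM\le7jM$.

Consider a route no costlier than $W$ in an instance agreeing on $Y$. By (F), the selector is paired with an end of some $x_{i,0}$, so all switches in row $i$ are on. If row $i$ is not good, one of its switches has an end whose only remaining exit is a fully expanded dead end. This is impossible, so row $i$ is good. The route must then cross all of the fully expanded channels of this row, and it costs at least as much as $W$.

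Hence $Y$ is a certificate. By (R), the overhead is at least $j/420=\Omega(\sqrt k)$.

**The $1/\varepsilon$ bound.** Use a frame with no special tip. Create $j\ge2$ switches in one cycle of implications, and join the two ends of each by a channel of length $M\ge k$. In one switch, raise the cost of the link $v_1v_2$ to 5. Here $\Lambda=80j+1$ and $k=O(j)$.

The all-off route costs $\Lambda+1$. If every channel is open, the all-on route costs at most $\Lambda+1/2$. For $j\le1/(200\varepsilon)$ we have $(1+\varepsilon)(\Lambda+1/2)<\Lambda+1$. By (F), a successful $(1+\varepsilon)$-approximation must then test all $j$ channels.

Now block one uniformly random channel. The terminals and this channel certify that the all-off route is optimal, so $N^*\le3M$. The run coincides with the all-open run until the blocked channel is tested. In a successful all-open run, a random channel has expected position $(j+1)/2$ in the testing order. The expected number of expansions is therefore at least $\frac23\cdot\frac{j+1}2M$.

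The overhead is thus $\Omega(j)$, and we may take $j=\Theta(\min\{k,1/\varepsilon\})$. When $1/\varepsilon$ is too small to allow $j\ge2$, the $\sqrt k$ bound already suffices. We obtain the following theorem.

**Theorem 3.** *On blind instances, where $N^*=N^Q$, every algorithm that returns a route with probability at least $2/3$ has overhead $\Omega(\sqrt k)$. Every algorithm that returns a $(1+\varepsilon)$-approximate route with that probability has overhead $\Omega(\min\{k,\sqrt k+1/\varepsilon\})$.*

### Instances with a Heuristic

A heuristic can keep different channels apart, which allows the rows to share their tips. We again use the detached version.

Create tips $a_1,\dots,a_{2j}$ and $b_1,\dots,b_{2j}$, with $z=a_1$. For $r\le j+1$, the tips $a_r$ and $b_r$ have no links. For $r\ge j+2$, they are the ends of a switch $y_r$. Impose $y_{r+1}\Rightarrow y_r$ for $j+2\le r<2j$. Let $\mu=1/(20j^5)$ and take $\eta<\mu$. In $y_r$, give the link $v_1v_2$ the cost $4+\mu(r^3-(r-1)^3)$.

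The rows are indexed by $n\in\{j+1,\dots,2j\}$. Row $n$ has one channel between $a_r$ and $b_{n+1-r}$ for each $r\le n$, at price $4+\mu n^2$. Its key is the channel with $r=1$. There are only $k=O(j)$ terminals. Take any $M\ge k$.

Number the channels $1,\dots,K$, where $K\le2j^2$. All terminals use the same heuristic, which is 0 on terminals and $e/K$ on the nodes of channel $e$. This heuristic is strictly consistent.

If row $n$ is good, use its channels and switch on the $y_r$ with $r\le n$. This gives a route $W$ of cost at most
$$\Lambda+\mu n^3+\mu(8j^3-n^3)+\eta=\Lambda+8\mu j^3+\eta<\Lambda+1/K.$$
Define $Y$ as in the $\sqrt k$ bound. Then $|Y|\le k+8jM\le9jM$.

Consider a route no costlier than $W$ in an instance agreeing on $Y$. By (F), there is an $n\in\{j+1,\dots,2j\}$ such that the tips not paired by links are exactly $a_1,\dots,a_n$ and $b_1,\dots,b_n$. An excursion that leaves through one channel and returns through another costs at least $4+1/K$ by consistency, which is too much. Each excursion other than a link therefore joins the two tips of one channel, and costs at least that channel's price.

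It follows that $a_r$ is paired with $b_{\sigma(r)}$ for a permutation $\sigma$ of $\{1,\dots,n\}$. The corresponding channel lies in row $n_r=r+\sigma(r)-1$. Since $\sum_r n_r=n^2$, the route costs at least
$$\Lambda+\mu(8j^3-n^3)+\mu\sum_r n_r^2=\Lambda+8\mu j^3+\mu\sum_r(n_r-n)^2 .$$
Because $\eta<\mu$, every $n_r$ equals $n$. The route thus uses every channel of row $n$. A fully expanded blocked channel cannot be used, so row $n$ is good, and the route costs at least as much as $W$.

Hence $Y$ is a certificate, and (R) gives overhead at least $j/540$.

**Theorem 4.** *With strictly consistent heuristics, every algorithm that returns a route with probability at least $2/3$ has overhead $\Omega(k)$ against $N^*$. This holds even if all terminals share one heuristic function.*

### Polynomial-Time Algorithms

We use two published results.

- If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable CNF formula, then NP = RP (Valiant and Vazirani 1986).
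- Given $m$ distinct points of $\mathbb F^2$, one can list all polynomials of degree at most $n$ that pass through more than $2\sqrt{nm}$ of them. The time is polynomial in $m$, $n$ and the size of the finite field $\mathbb F$ (Sudan 1997; Guruswami and Sudan 1999).

Suppose that an algorithm runs in time polynomial in the size of the instance and returns a route with probability at least $2/3$. Suppose also that it has overhead at most $Ak^{1-\delta}$ on blind instances, for constants $A$ and $0<\delta<1$.

Let $\varphi$ be a CNF formula with a unique satisfying assignment $x\in\{0,1\}^n$. Let $j$ be a prime that is a sufficiently large polynomial in the length of $\varphi$. Define $p_x(\alpha)=\sum_i x_i\alpha^{i-1}$ over $\mathbb F_j$.

For each $\alpha\in\mathbb F_j$, extend $\varphi$ with clauses for a circuit that computes the bits of $p_x(\alpha)$. Add a variable $w_i$ for each $i\in\mathbb F_j$, with $O(\log j)$ two-literal clauses stating that $w_i$ implies $p_x(\alpha)=i$.

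Build the detached frame for this formula. Link the first end of each switch $w_i$ to a selector tip, and join its second end to $z$ by a key of length $M=k$. In every other switch, join the two ends by a link, so that both states are available. For large enough $j$, we have $k=O(j\log j)$.

Let $I_\alpha$ be the instance in which only key $p_x(\alpha)$ is open. By (F), it has a route of cost at most $\Lambda+\eta$. In any instance agreeing on the terminals and this key, a route of cost below $\Lambda+2$ satisfies the formula with some $w_i$ on. Then $i=p_x(\alpha)$, and the route crosses this key. The terminals and the key therefore form a certificate, so $N^*\le3M$.

Put $\lambda=18Ak^{1-\delta}$. By Markov's inequality, the algorithm tests the open key within $\lambda M$ expansions with probability at least $2/3-1/6=1/2$. Until that test, its run is the same as on the graph with all keys blocked, which we can construct without knowing $x$. Simulate that run up to $\lambda M$ expansions and up to the polynomial time bound for $I_\alpha$. This yields a list of at most $\lambda$ tested keys, which contains $p_x(\alpha)$ with probability at least $1/2$.

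Do this independently for all $\alpha$. We obtain at most $j\lambda$ points, and with probability at least $1/2$ the polynomial $p_x$ passes through at least $j/3$ of them. Since $\lambda=O((j\log j)^{1-\delta})$, a polynomially large $j$ satisfies $j>36n\lambda$, that is, $j/3>2\sqrt{nj\lambda}$. List decoding then produces a list containing $p_x$, and checking the candidates against $\varphi$ recovers $x$.

**Theorem 5.** *Unless NP = RP, no polynomial-time algorithm that returns a route with probability at least $2/3$ has overhead $O(k^{1-\delta})$ on blind instances, for any fixed $\delta>0$.*

The exponent is best possible, since overhead $O(k)$ is attainable on blind instances in polynomial time with ratio $9/4$. Grow all terminals in turn. After each pass in which $U_X<\infty$, run the $3/2$-approximation for metric path TSP of Zenklusen (2019) on $c_X$ and on $\min\{c_X,lb_X\}$, obtaining values $U'$ and $L'$. The second function is a pseudometric on distinct terminals because $gmin_X(a)\le c_X(a,b)+gmin_X(b)$. Stop when $U'\le\frac32L'$, which implies $U'\le\frac94C^*$. As in Step 5, $L_X=U_X$ after $N^*+1$ passes, and the test then succeeds.

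### Improving on the Factor 2

Fix $\rho<2$, and use the attached version in each construction that has a special tip. The certificates remain valid, since (F) covers both versions.

A route that crosses no key traverses the spoke of $z$ with even parity, and so costs at least $2Q-2$. The optimum is below $\Lambda+2\le Q+8|P|$. For a suitable $Q=O(|P|/(2-\rho))$, every $\rho$-approximate route must therefore cross the open key. The preceding arguments apply unchanged, and $k$ grows only by a constant factor that depends on $\rho$.

In these instances, the terminals are spanned by unit edges and have heuristic value 0. Every non-terminal is at distance at least 2 from every terminal. S\*-unmerged selects nodes in order of $f$-value, so it confirms a spanning tree of unit edges before it selects any non-terminal.

**Theorem 6.** *For every fixed $\rho<2$, the $\Omega(\sqrt k)$ bound of Theorem 3 and the bounds of Theorems 4 and 5 hold for $\rho$-approximation algorithms on instances where S\*-unmerged expands only terminals. The constants depend on $\rho$.*

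## Conclusions

This article determined, up to constant factors, how closely an MGPF algorithm can approach the fewest expansions of an exact algorithm on undirected graphs with strictly consistent heuristics. For every fixed ratio above 1, the overhead is $\Theta(\sqrt k)$ on blind instances or against queue certificates, and $\Theta(k)$ against arbitrary certificates with heuristics. A polynomial saving over $k$ requires superpolynomial computation unless NP = RP.

The hard instances are general graphs in which competing routes differ in cost by a small relative amount. It remains open whether the same bounds hold on grid maps, and which approximation ratios can be combined with overhead $O(k)$ in polynomial time.

## References

Atzmon, D.; Li, J.; Felner, A.; Nachmani, E.; Shperberg, S.; Sturtevant, N.; and Koenig, S. 2020. Multi-directional heuristic search. *IJCAI*.

Bertram, C.; Jensen, M. V.; Thorup, M.; Wang, H.; and Yan, S. 2026. Instance-optimality of bidirectional Dijkstra on simple graphs. arXiv:2608.24380.

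Bruce, R.; Hoffmann, M.; Krizanc, D.; and Raman, R. 2005. Efficient update strategies for geometric computing with uncertainty. *Theory of Computing Systems* 38(4).

Buhrman, H.; and de Wolf, R. 2002. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science* 288(1).

Chen, J.; Holte, R. C.; Zilles, S.; and Sturtevant, N. R. 2017. Front-to-end bidirectional heuristic search with near-optimal node expansions. *IJCAI*. arXiv:1703.03868.

Chour, K.; Rathinam, S.; and Ravi, R. 2021. S\*: A heuristic information-based approximation framework for multi-goal path finding. arXiv:2103.08155.

Dechter, R.; and Pearl, J. 1985. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM* 32(3).

Eckerle, J.; Chen, J.; Sturtevant, N. R.; Zilles, S.; and Holte, R. C. 2017. Sufficient conditions for node expansion in bidirectional heuristic search. *ICAPS*.

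Erlebach, T.; Hoffmann, M.; Krizanc, D.; Mihalák, M.; and Raman, R. 2008. Computing minimum spanning trees with uncertainty. *STACS*.

Guruswami, V.; and Sudan, M. 1999. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory* 45(6).

Haeupler, B.; Hladík, R.; Rozhoň, V.; Tarjan, R. E.; and Tětek, J. 2025. Bidirectional Dijkstra's algorithm is instance-optimal. *SOSA*. Corrected version: arXiv:2410.14638.

Held, M.; and Karp, R. M. 1962. A dynamic programming approach to sequencing problems. *Journal of SIAM* 10(1).

Kaindl, H.; and Kainz, G. 1997. Bidirectional heuristic search reconsidered. *Journal of Artificial Intelligence Research* 7.

Kou, L.; Markowsky, G.; and Berman, L. 1981. A fast algorithm for Steiner trees. *Acta Informatica* 15.

Papadimitriou, C. H.; and Vempala, S. 2006. On the approximability of the traveling salesman problem. *Combinatorica* 26(1).

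Požar, M. 2026. On the instance optimality of bidirectional Dijkstra's algorithm. arXiv:2608.26952.

Saha, M.; Roughgarden, T.; Latombe, J.-C.; and Sánchez-Ante, G. 2006. Planning tours of robotic arms among partitioned goals. *International Journal of Robotics Research* 25(3).

Sivakumar, D. 1999. On membership comparable sets. *Journal of Computer and System Sciences* 59(2).

Stern, R.; Goldenberg, M.; and Felner, A. 2017. Shortest path for K goals. *SoCS*.

Sudan, M. 1997. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity* 13(1).

Valiant, L. G.; and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.

Zenklusen, R. 2019. A 1.5-approximation for path TSP. *SODA*.
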